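# A Single Transport Plan for All Orlicz-Wasserstein Distances: Trees and a Characterization of Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when one transport plan can serve all Orlicz-Wasserstein (OW) distances. OW depends on an $N$-function $\Phi$, and each choice of $\Phi$ calls for its own two-level optimization. On the real line, the monotone plan is optimal for every $\Phi$. We determine the metric spaces on which this remains true up to a constant factor. First, any two probability measures on a tree have a plan that is optimal within a factor $8$ for all $\Phi$ at once. An explicit integral of subtree masses gives every OW distance within the same factor, including every $p$-Wasserstein distance. Second, on an arbitrary metric space, if the $1$-Wasserstein and bottleneck costs can always be nearly minimized together, then so can all Orlicz costs. Third, this happens exactly when the space has, at every scale, a Lipschitz map to a tree satisfying a four-point inequality. We call these maps *tree charts*, and the constants in the equivalence are polynomially related. The condition singles out $\mathbb R$-trees among geodesic spaces, but for weighted graphs it is strictly weaker than bounded distortion into trees. On $n$-point spaces, the worst factor is $\Theta(\sqrt n)$.

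## 1 Introduction

The OW distance measures the displacement of a transport plan in an Orlicz norm [1]. It has been used for Bayesian contraction rates [2] and for log-concave sampling [3]. Its computation nests a transport problem inside a search over a scale parameter. For measures on a graph, this cost motivated generalized Sobolev transport [4], which builds on Sobolev transport [5]. Le, Nguyen, Hino and Fukumizu [6] treat unbalanced measures. They introduce Orlicz entropy partial transport (Orlicz-EPT) and a fast substitute, Orlicz-Sobolev transport (OST), and they leave the choice of $\Phi$ as an open problem.

Two questions lie behind these constructions. The first is whether OW itself has a formula in terms of subtree masses. The substitutes depend only on the difference of the two measures, so they cannot approximate OW even on a segment (Remark 4.5). On trees, the classical formula covers only the linear cost [7, 8]. The second question is when the choice of $\Phi$ affects how mass should be moved. On the line it never does [9]. On a circle, no plan need be even approximately good for all $\Phi$.

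This paper answers the first question on trees and the second on all metric spaces. We call a plan *$C$-universal* if it is optimal within a factor $C$ for every $N$-function.

**Contribution.** We prove three main results.

- Every tree admits $8$-universal plans, and OW on a tree has a closed form up to the factor $8$ (Theorem 4.1, Corollary 4.2). The factor is independent of the tree, the measures and $\Phi$. The result covers the transport term of Orlicz-EPT on trees, for the weights used in [6].
- On every metric space, the best universal factor is determined within a factor $12$ by the two distances $W_1$ and $W_\infty$ (Theorem 3.3).
- A metric space admits universal plans with a uniform factor if and only if it admits tree charts with a uniform constant (Theorem 5.2). No dimension, curvature or connectivity assumption is made.

**Organization.** Notation is fixed in §2. Universal plans are introduced in §3, constructed on trees in §4, and characterized in §5. Consequences follow in §6, earlier work is discussed in §7, and §8 concludes. All proofs are in the Appendix.

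## 2 Preliminaries

In this section, we fix notation for trees, transport distances and flows. Throughout, $(X,d)$ is a metric space. Unless stated otherwise, $\mu,\nu$ are finitely supported probability measures, and $\Pi(\mu,\nu)$ is the set of their couplings, or plans.

**Trees.** A tree $\mathbb T$ is finite, its edges are segments of positive length, and $\omega$ is its length measure. We fix a root $z_0$, drawn at the top, and call $d(z_0,z)$ the depth of $z$. For $z\in\mathbb T$ and $t\ge0$, put
$$\Lambda(z)=\{x: z\in[z_0,x]\},\qquad \Lambda_t(z)=\{x\in\Lambda(z): d(z,x)\ge t\}.$$
For finite $X$, the tree distortion $c_T(X)$ is the least $D$ for which some map $g$ into a tree satisfies $d(x,y)\le d_{\mathbb T}(gx,gy)\le D\,d(x,y)$.

**Orlicz-Wasserstein distance.** An $N$-function is a strictly increasing convex $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(u)/u$ tends to $0$ at $0$ and to $\infty$ at $\infty$. With $\Phi'$ its right derivative,
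$$\Phi(u)=\int_0^\infty (u-t)_+\,\mathrm d\Phi'(t).\tag{1}$$
We set
$$\|d\|_{\Phi,\gamma}=\inf\Big\{s>0:\int\Phi(d/s)\,\mathrm d\gamma\le1\Big\},\qquad W_\Phi(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\|d\|_{\Phi,\gamma}.$$
The usual Wasserstein distances are written $W_p$, $1\le p\le\infty$.

**Chains and flows.** An $\varepsilon$-chain is a finite sequence whose consecutive distances are at most $\varepsilon$. Its length is the sum of these distances. We write $x\sim_\varepsilon y$ if an $\varepsilon$-chain joins $x$ to $y$, and call the equivalence classes $\varepsilon$-components.

A flow for a signed measure $\sigma$ is a representation $\sigma=\sum g(x,y)(\delta_x-\delta_y)$ with $g\ge0$. Its length is $\sum g(x,y)d(x,y)$. The least such length is the Kantorovich norm $\|\sigma\|$, and $W_1(\mu,\nu)=\|\mu-\nu\|$.

## 3 Universal Plans: Transport without Choosing the $N$-function

In this section, we define universal plans and reduce their existence to two norms.

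**Definition 3.1 (Universal plan).** A plan $\gamma\in\Pi(\mu,\nu)$ is *$C$-universal* if $\|d\|_{\Phi,\gamma}\le C\,W_\Phi(\mu,\nu)$ for every $N$-function $\Phi$. Let $\kappa(X)\in[1,\infty]$ be the least $C$ such that every pair $\mu,\nu$ on $X$ has a $C$-universal plan.

Universality can be tested on a one-parameter family of costs. Define the *transport profile*
$$E(t)=\min_{\pi\in\Pi(\mu,\nu)}\int(d-t)_+\,\mathrm d\pi,\qquad t\ge0.$$
It is continuous and nonincreasing. Moreover $E(0)=W_1$, and $E(t)=0$ exactly when $t\ge W_\infty$.

**Proposition 3.2 (Equivalent forms).** *For $\gamma\in\Pi(\mu,\nu)$, the following are equivalent.*

i) *$\gamma$ is $C$-universal.*

ii) *$\int(d/C-t)_+\,\mathrm d\gamma\le E(t)$ for all $t\ge0$.*

iii) *$\int\varphi(d/C)\,\mathrm d\gamma\le\int\varphi(d)\,\mathrm d\pi$ for every plan $\pi$ and every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$.*

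See §A.1 for the proof.

Let $\kappa_0(X)$ be the least $C\ge1$ such that every pair $\mu,\nu$ has a plan $\gamma$ with
$$\int d\,\mathrm d\gamma\le C\,W_1(\mu,\nu)\qquad\text{and}\qquad\max_{\operatorname{supp}\gamma}d\le C\,W_\infty(\mu,\nu).\tag{2}$$

**Theorem 3.3 (Two norms suffice).** *Every metric space satisfies $\kappa_0(X)\le\kappa(X)\le12\,\kappa_0(X)$.*

See §A.2 for the proof.

**Discussion.** The theorem does not say that a plan satisfying (2) is universal. The proof applies (2) along a sequence of intermediate measures and composes the resulting plans.

## 4 Tree Profile: A Closed Form for Orlicz-Wasserstein on Trees

In this section, we construct universal plans on trees and estimate their cost explicitly. For $\mu,\nu$ on $\mathbb T$, define the *tree profile*
$$H(t)=\int_{\mathbb T}\Big[\big(\mu(\Lambda_t(z))-\nu(\Lambda(z))\big)_++\big(\nu(\Lambda_t(z))-\mu(\Lambda(z))\big)_+\Big]\,\omega(\mathrm dz).\tag{3}$$
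The integrand counts mass that lies at least $t$ below $z$ and cannot find a partner below $z$. At $t=0$, (3) is the formula for $W_1$ in [7].

**Theorem 4.1 (Universal plans on trees).** *For all $\mu,\nu$ on a tree, there is a plan $\gamma$ such that*
$$\int(d/8-t)_+\,\mathrm d\gamma\le H(t)\le E(t)\qquad\text{for all }t\ge0.$$
*In particular, $\kappa(\mathbb T)\le8$.*

See §A.3 for the proof.

**Corollary 4.2 (Closed form).** *For an $N$-function $\Phi$, let*
$$\mathcal T_\Phi(\mu,\nu)=\inf\Big\{s>0:\frac1s\int_0^\infty H(st)\,\mathrm d\Phi'(t)\le1\Big\}.\tag{4}$$
*Then $\mathcal T_\Phi\le W_\Phi\le8\,\mathcal T_\Phi$. In particular, for $1<p<\infty$,*
$$\frac18\,W_p(\mu,\nu)\le\Big(p(p-1)\int_0^\infty t^{p-2}H(t)\,\mathrm dt\Big)^{1/p}\le W_p(\mu,\nu).$$

**Computation.** The function $H$ does not involve $\Phi$, so one preprocessing step serves every $\Phi$.

**Corollary 4.3 (Discrete case).** *Let $\mu,\nu$ be supported on the nodes of an $n$-node tree. Let $\Delta\ge2$ bound the ratio of its diameter to its shortest edge. With $O(n\log n\log\Delta)$ arithmetic operations, one can compute $O(\log\Delta)$ values of $H$ that determine every $W_\Phi(\mu,\nu)$ within a factor $9$.*

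**Unbalanced measures.** For measures of arbitrary masses, [6] adds a point $\hat s$ and forms
$$\hat\mu=\frac{\mu+\nu(\mathbb T)\delta_{\hat s}}{\mu(\mathbb T)+\nu(\mathbb T)},\qquad \hat\nu=\frac{\nu+\mu(\mathbb T)\delta_{\hat s}}{\mu(\mathbb T)+\nu(\mathbb T)}.$$
Given $b>0$, $\lambda\ge0$ and weights $w_1,w_2$, the cost $\hat c$ equals $b\,d$ on $\mathbb T\times\mathbb T$, and
$$\hat c(x,\hat s)=w_1(x)+b\lambda,\qquad \hat c(\hat s,y)=w_2(y)+b\lambda,\qquad \hat c(\hat s,\hat s)=b\lambda.$$
Orlicz-EPT is $(\mu(\mathbb T)+\nu(\mathbb T))(\mathcal W_\Phi-b\lambda)$, where $\mathcal W_\Phi=\min_{\gamma\in\Pi(\hat\mu,\hat\nu)}\|\hat c\|_{\Phi,\gamma}$.

**Corollary 4.4 (Orlicz-EPT).** *Let $w_1=w_2=b\,d(z_0,\cdot)+a_0$ with $a_0\ge0$, as in the experiments of [6]. Then one plan attains $\mathcal W_\Phi$ within a factor $8$ for all $\Phi$. Formula (4), on a tree with at most three extra edges, gives $\mathcal W_\Phi$ within the same factor.*

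See §A.4 for the proofs of the three corollaries.

**Remark 4.5 (Common mass matters).** On $[0,1]$, let $\mu$ be uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$ and let $\nu$ be its shift by $\frac1n$. Then $W_\Phi=1/(n\Phi^{-1}(1))$. The pair $\delta_0$, $(1-\frac1n)\delta_0+\frac1n\delta_1$ has the same difference, but its distance is $1/\Phi^{-1}(n)$. The ratio is unbounded for every $N$-function. Hence no function of $\mu-\nu$, including OST, approximates OW within a constant.

## 5 Tree Charts: The Spaces that Admit Universal Plans

In this section, we give a geometric condition equivalent to $\kappa(X)<\infty$.

**Definition 5.1 (Tree chart).** Let $X$ be finite, $\varepsilon>0$ and $\tau\ge1$. A *$\tau$-chart at scale $\varepsilon$* is a $1$-Lipschitz map $f$ from $X$ to a tree such that, whenever $x\sim_\varepsilon x'$ and $y\sim_\varepsilon y'$,
$$\min\{d(x,y),\,d(x,x')\}\le\tau\big[d_{\mathbb T}(fx,fy)+d_{\mathbb T}(fx',fy')+\varepsilon\big].\tag{5}$$
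For any metric space, let $\tau(X)$ be the infimum of those $\tau$ for which every finite subset has a $\tau$-chart at every scale.

Taking $x'=y'=y$ gives
$$d(x,y)\le\tau\big[d_{\mathbb T}(fx,fy)+\varepsilon\big]\qquad\text{if }x\sim_\varepsilon y.\tag{6}$$
Thus a chart embeds each $\varepsilon$-component up to a bounded factor and an additive error. It also forbids two distant chains from running along the same long segment of the tree. It may collapse the gaps between components, and the tree may change with $\varepsilon$. Charts restrict to subsets, and $\tau(X)\le c_T(X)$ for finite $X$.

**Theorem 5.2 (Characterization).** *Every metric space satisfies*
$$\kappa(X)\le10^4\,\tau(X)^2\qquad\text{and}\qquad\tau(X)\le10^5\,\kappa(X)^8.$$

See §A.5 and §A.6 for the two directions.

**Discussion.** The second inequality has to produce a tree from a statement about measures. Applying (2) to single chains shows that each component is close to a tree. That is not enough, because these trees must be joined without stretching any gap between components. We use (2) again, on many chains at once, to show that a skeleton of the components solves a minimum $T$-join problem. The dual of that problem is a noncrossing packing of cuts, and this packing is the required tree.

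## 6 Theoretical Properties

In this section, we specialize to geodesic spaces and graphs. Continuous spaces obey a dichotomy.

**Proposition 6.1 (Geodesic spaces).** *If $X$ is an $\mathbb R$-tree, then $\kappa(X)\le8$. Every other geodesic space has $\kappa(X)=\infty$.*

This applies to a graph when mass may lie along its edges, as in [6]. For mass on the nodes, the answer is quantitative.

**Proposition 6.2 (Unit edge lengths).** *The vertex metric $X$ of a finite connected unweighted graph satisfies*
$$\sqrt{c_T(X)/13}\le\kappa(X)\le8\,c_T(X).$$
*Both bounds are attained up to absolute constants, by cycles and by long grid strips respectively.*

**Proposition 6.3 (Worst case).** *Every $n$-point metric space has $\kappa(X)\le12(1+\sqrt n)$. The $n$-cycle has $\kappa=\Omega(\sqrt n)$.*

For weighted graphs, tree distortion cannot replace charts in Theorem 5.2.

**Proposition 6.4 (Charts without an embedding).** *For every $k\ge2$, there is a weighted graph whose vertex metric $X_k$ has $\tau(X_k)\le12$ and $c_T(X_k)\ge k/2$. In particular, $\sup_k\kappa(X_k)<\infty$.*

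See §A.7 and §A.8 for the proofs.

## 7 Related Works and Discussions

In this section, we compare with earlier results and identify the ideas that we borrow.

**Closed forms.** The monotone plan on the line [9] also underlies sliced OW [10]. The tree formula for $W_1$ [7] underlies tree-sliced distances [8] and Sobolev transport [4, 5, 6]. Corollary 4.2 extends it to all Orlicz costs, at the price of an absolute constant.

**Algorithms for one cost.** Recent work approximates $W_p$ through spanners and minimum-cost flow [11], and accelerates Sinkhorn iterations on graphs of bounded genus [12]. These methods fix the cost in advance.

**Simultaneous optimization.** Solutions that are good for all norms have been studied in scheduling and resource allocation [13, 14]. Proposition 3.2 is the standard majorization test used there. The choice of scales in Theorem 3.3 adapts the $K$-divisibility argument of interpolation theory [15]. We know of no earlier characterization of the metric spaces with this property for transport.

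**Trees from metrics.** Lemma A.3 uses Gromov's tree construction [16]. Its argument is related to Manning's bottleneck criterion [17] and to layering partitions [18]. Lemma A.4 is a consequence of the Edmonds–Johnson theorem [19, 20]. Matching duality has previously been used to build Lipschitz maps into trees [21] and projections onto copies of $\ell_1$ in transportation cost spaces [22].

## 8 Conclusion

We have shown that one plan can serve all Orlicz costs, up to a uniform factor, exactly on the spaces with uniform tree charts. On trees, we also obtain a formula for every OW distance within a factor $8$. The general characterization is tight only up to a polynomial, and we have not determined the best exponents in Theorem 5.2 or the best constant on trees. The fast algorithm of Corollary 4.3 estimates distances; we do not claim the same running time for the plan.

## Appendix A: Detailed Proofs

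### A.1 Proof for Proposition 3.2

A nondecreasing convex function is a constant plus a positive mixture of the functions $(u-t)_+$, $t\ge0$. So ii) implies iii). Taking $\varphi=\Phi(\cdot/s)$ shows that iii) implies i).

Assume i). If $\mu=\nu$, then $\gamma$ is diagonal and ii) holds. Otherwise, fix $\Phi$ and $\pi$, and put $I=\int\Phi(d)\,\mathrm d\pi>0$. Then $W_{\Phi/I}\le1$, so $\int\Phi(d/C)\,\mathrm d\gamma\le I$. Apply this to $\Phi(u)=(u-t-\eta)_++\eta u^2$ and let $\eta\downarrow0$. ∎

### A.2 Proof for Theorem 3.3

Proposition 3.2 ii) at $t=0$ and $t=W_\infty$ gives $\kappa_0\le\kappa$. For the other inequality, let $K=\kappa_0(X)<\infty$ and $\mu\ne\nu$.

**Scales.** Put $t_0=0$ and write $E_j=E(t_j)$. While $E_j>0$, set
$$t_{j+1}=\min\{t\ge2t_j:E(t)\le E_j/2\}.$$
Since $t_1>0$, the process stops at some $J$ with $E_J=0$. We claim that
$$\text{for every }t\ge0\text{ there is }i\text{ with }t_i\le2t\text{ and }E_i\le2E(t).\tag{7}$$
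If $t\ge t_J$, take $i=J$. Otherwise $t_j\le t<t_{j+1}$ for some $j$. If $E(t)>E_j/2$, take $i=j$. If not, minimality forces $t<2t_j=t_{j+1}$, and $i=j+1$ works.

**Intermediate measures.** Let $(U,V)$ have a law attaining $E_j$. Let $\mu_j$ be the law of the point that equals $V$ when $d(U,V)\le2t_j$ and equals $U$ otherwise. Then $\mu_0=\mu$, $\mu_J=\nu$, and
$$W_\infty(\mu,\mu_j)\le2t_j,\qquad W_1(\mu_j,\nu)\le2E_j.$$
By the triangle inequality, $W_\infty(\mu_{j-1},\mu_j)\le3t_j$ and $W_1(\mu_{j-1},\mu_j)\le3E_{j-1}$.

**Composition.** Apply (2) to consecutive measures and glue the plans. This gives random points $Z_j\sim\mu_j$ with
$$d(Z_{j-1},Z_j)\le3Kt_j,\qquad\mathbb E\,d(Z_{j-1},Z_j)\le3KE_{j-1}.$$
Summing the first bound over $j\le i$ and the second over $j>i$ yields
$$\mathbb E\big(d(Z_0,Z_J)-6Kt_i\big)_+\le6KE_i.$$
By (7), $\mathbb E(d(Z_0,Z_J)-12Kt)_+\le12K\,E(t)$ for every $t$. So the law of $(Z_0,Z_J)$ is $12K$-universal. ∎

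### A.3 Proof for Theorem 4.1

Let $\eta_t(z)$ be the integrand in (3), and put
$$q_t(z;x,y)=\mathbf 1\{x\in\Lambda_t(z),\,y\notin\Lambda(z)\}+\mathbf 1\{y\in\Lambda_t(z),\,x\notin\Lambda(z)\}.$$
Every plan $\pi$ satisfies, term by term,
$$\int q_t(z;x,y)\,\mathrm d\pi\ge\eta_t(z).\tag{8}$$
Let $u,v$ be the distances from $x,y$ to their lowest common ancestor. Then
$$\int q_t(z;x,y)\,\omega(\mathrm dz)=(u-t)_++(v-t)_+\le(d(x,y)-t)_+.$$
Hence $H\le E$.

We will construct a plan with
$$\int(d-4\cdot2^j)_+\,\mathrm d\gamma\le8H(2^j)\qquad(j\in\mathbb Z).\tag{9}$$
This suffices. Indeed, for $t>0$ we choose $2^j\in[t,2t)$ and use that $H$ is nonincreasing. The case $t=0$ follows by letting $t\downarrow0$.

By compactness, it is enough to obtain (9) on a finite range $j_0\le j\le j_1$. By continuity in the masses, we may take these rational. So $\mu$ and $\nu$ consist of equally many red and blue atoms of equal mass. We rescale this mass to $1$ and work with perfect matchings.

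**Grid costs.** Fix $\theta\in[0,2^{j_1})$. Let $Z_j$ be the set of points whose depth lies in $\theta+2^j\mathbb Z$, and define
$$c_j(x,y)=2^j\sum_{z\in Z_j}q_{2^j}(z;x,y),\qquad H_j^\theta=2^j\sum_{z\in Z_j}\eta_{2^j}(z).$$
Remove the top point of $[x,y]$, leaving two vertical pieces. Then $c_j(x,y)$ is the total length of the closed grid intervals contained in their two depth ranges. The grids are nested, so
$$(d-4\cdot2^j)_+\le c_j\le d,\qquad c_{j+1}\le c_j.\tag{10}$$
For a matching $M$, let $c_j(M)$ be the sum over its pairs. A *swap* replaces $(x,y),(x',y')$ by $(x,y'),(x',y)$.

**Lemma A.1.** *If no swap decreases $c_j(M)$, then $c_j(M)=H_j^\theta$.*

*Proof.* Put $r=2^j$ and fix $z\in Z_j$. We show equality in the first term of (8); the second is symmetric. Equality is automatic if no pair contributes. So let $(x,y)\in M$ have $x\in\Lambda_r(z)$ and $y\notin\Lambda(z)$. It is enough to show that every pair $(x',y')\in M$ with $y'\in\Lambda(z)$ has $x'\in\Lambda_r(z)$.

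Suppose instead that $x'\notin\Lambda_r(z)$, and swap the two pairs. For $w\in Z_j$, let $A=\mathbf 1_{\Lambda_r(w)}$ and $B=\mathbf 1_{\Lambda(w)}$. The sum of $q_r(w;\cdot)$ changes by
$$(A(x)-A(x'))(B(y)-B(y'))+(B(x)-B(x'))(A(y)-A(y')).$$
Both products are nonpositive in each of the following cases.

- If $w$ is strictly above $z$, then $A=B=1$ at $x$ and $y'$.
- If $w$ is incomparable with $z$, then $A=B=0$ at $x$ and $y'$.
- If $w$ is strictly below $z$, then $A=B=0$ at $x'$ and $y$.

For $w=z$, the first product is $-1$ and the second is nonpositive. The swap decreases the cost, a contradiction. ∎

**From fine to coarse scales.** Start with any matching. For $k=j_0,\dots,j_1$ in turn, perform swaps that decrease $c_k$ until none remains. Call the result $M_k$. By Lemma A.1 and (10), the total decrease during a stage $k>j_0$ is
$$c_k(M_{k-1})-c_k(M_k)\le H^\theta_{k-1}-H^\theta_k.$$
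Each swap at stage $k$ decreases $c_k$ by some $\delta\ge2^k$. For $j<k$, (10) gives $0\le c_j-c_k\le4\cdot2^k$. So this swap increases $c_j$ by at most $8\cdot2^k-\delta\le7\delta$. Therefore
$$c_j(M_{j_1})\le H_j^\theta+7\sum_{k=j+1}^{j_1}(H^\theta_{k-1}-H^\theta_k)\le8H_j^\theta.$$

The cost matrices are piecewise constant in $\theta$, so the matchings may be chosen piecewise constant too. Let $\gamma$ be the average of $M_{j_1}$ over uniform $\theta$. The average of $H_j^\theta$ is $H(2^j)$, so (10) gives (9). ∎

### A.4 Proofs for Corollaries 4.2–4.4

**Corollary 4.2.** By (1) and Theorem 4.1, for every plan $\pi$ and $s>0$,
$$\int\Phi\Big(\frac d{8s}\Big)\,\mathrm d\gamma\le\frac1s\int_0^\infty H(st)\,\mathrm d\Phi'(t)\le\int\Phi\Big(\frac ds\Big)\,\mathrm d\pi.$$
This proves both bounds. For $W_p$, take $\Phi(u)=u^p$. ∎

**Corollary 4.3.** Let $\ell$ be the shortest edge length, and let $r_0$ be the largest power of $2$ not exceeding $\ell/36$. Put $\underline H(t)=H(r)$, where $r$ is the least power of $2$ with $r\ge\max\{t,r_0\}$. Then $\underline H\le E$. Only $O(\log\Delta)$ values are needed, since $H$ vanishes beyond the diameter.

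For $t\ge r_0$, (9) gives $\int(d/9-t)_+\,\mathrm d\gamma\le\underline H(t)$. The same holds for $t<r_0$, because $d\le\frac98(d-4r_0)_+$ on pairs of nodes. So (4), with $\underline H$ in place of $H$, gives $W_\Phi$ within a factor $9$.

To evaluate $H(r)$, move each atom a distance $r$ toward the root, discarding atoms of depth less than $r$. The moved mass in $\Lambda(z)$ is the original mass in $\Lambda_r(z)$. Binary search on the stack of a depth-first traversal locates the moved atoms. After sorting them along the edges, the integrand is constant on $O(n)$ segments and is given by subtree sums. This takes $O(n\log n)$ operations. ∎

**Corollary 4.4.** Multiply all lengths by $b$. Attach to $z_0$ an edge of length $a_0+b\lambda/2$. Attach to its far end two leaves $\hat s_1,\hat s_2$, each at distance $b\lambda/2$, and contract edges of length zero. Place the extra mass of $\hat\mu$ at $\hat s_1$ and that of $\hat\nu$ at $\hat s_2$. Then $\hat c$ is exactly the tree distance, so Theorem 4.1 and Corollary 4.2 apply. ∎

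### A.5 Proof for Theorem 5.2: From Charts to Plans

Here and in §A.6, a *mark* of spacing $R$ is a point of a rooted tree whose depth is a multiple of $R$. The next mark above $z$ is written $z^-$. We use the following count, obtained by treating the two vertical pieces of a geodesic separately:
$$\text{two points at distance }\ell\text{ are separated by }\Lambda(z)\text{ for at most }\ell/R+2\text{ marks }z.\tag{11}$$

Let $\tau>\tau(X)$. We prove $\kappa_0(X)\le791\tau^2$, which suffices by Theorem 3.3.

Let $\varepsilon=W_\infty(\mu,\nu)>0$. Approximate a plan attaining $W_\infty$ by rational plans with the same support. By compactness and rescaling, we may then assume that $\mu,\nu$ consist of red and blue unit atoms, with a perfect matching $P$ whose pairs have length at most $\varepsilon$. Let $M$ be a perfect matching of minimum total length $W$. Let $f$ be a $\tau$-chart of the supports at scale $\varepsilon$.

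**Step 1: chains.** Call a pair of $M$ a *relay* if its length is at most $\varepsilon$, and *long* otherwise. There are $m\le W/\varepsilon$ long pairs. The union of $P$ and the relays consists of cycles and $m$ disjoint paths $Q_1,\dots,Q_m$. Each $Q_i$ is an $\varepsilon$-chain from a red atom $s_i$ to a blue atom $t_i$. These endpoints are exactly the atoms of the long pairs.

Use marks of spacing $R=14\tau\varepsilon$. Removing the top point of $[fs_i,ft_i]$ leaves an ascending side and a descending side. On each side, *retain* all marks except the highest. If $z$ is retained, then $z^-$ also lies on the geodesic.

The geodesic is covered by the segments joining the images of consecutive atoms of $Q_i$. So to each retained mark $z$ we can assign a relay of $Q_i$ whose two atoms have images within $2\varepsilon$ of $z$. Retained marks of one geodesic are at least $R$ apart. Hence no relay is assigned twice.

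**Step 2: relays at one mark are close.** Let $x\in Q_i$ and $y\in Q_j$ be atoms of relays assigned to the same mark $z$. Choose $x'\in Q_i$ and $y'\in Q_j$ with images within $2\varepsilon$ of $z^-$. The right side of (5) is at most $9\tau\varepsilon$, while $d(x,x')\ge R-4\varepsilon>9\tau\varepsilon$. Therefore
$$d(x,y)\le9\tau\varepsilon.\tag{12}$$

**Step 3: cancellation.** Form a directed multigraph on the marks and the atoms $s_i,t_i$. For each $i$, draw a path from $s_i$ through its retained marks, in order, to $t_i$. Consecutive vertices have tree distance at most $4R$. By (6) and (12), any atom belonging to the tail of an arc and any atom belonging to its head are within distance
$$\tau(4R+5\varepsilon)+18\tau\varepsilon\le79\tau^2\varepsilon.\tag{13}$$

Call an arc *regular* if it joins two consecutive retained marks on the same side. At most $3m$ arcs are irregular. Delete pairs of opposite regular arcs as long as possible.

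The net contribution of $Q_i$ to the regular arcs from $z$ to $z^-$ equals $\mathbf 1_{\Lambda(z)}(fs_i)-\mathbf 1_{\Lambda(z)}(ft_i)$. The only exceptions are the two highest marks on each side, where the contribution is zero. So the number of remaining regular arcs is at most
$$4m+\sum_z\Big|\sum_i\big(\mathbf 1_{\Lambda(z)}(fs_i)-\mathbf 1_{\Lambda(z)}(ft_i)\big)\Big|\le4m+\frac WR+2m.$$
For the last inequality, regroup the inner sum by the long pairs of $M$ and apply (11). In total, at most $W/R+9m\le10W/\varepsilon$ arcs remain.

**Step 4: the matching.** At each mark, the indegree equals the outdegree and is at most the number of assigned relays. Select that many relays. Give their red atoms to the outgoing arcs and their blue atoms to the incoming arcs. Each arc now defines a red–blue pair. Together with all unselected relays, these pairs form a perfect matching.

By (13), its longest pair has length at most $79\tau^2\varepsilon$. Its total length is at most $W+790\tau^2W\le791\tau^2W$. ∎

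### A.6 Proof for Theorem 5.2: From Plans to Charts

We may assume that $X$ is finite. Put $K=\kappa_0(X)\le\kappa(X)$. We need three lemmas.

**Lemma A.2 (Straightening).** *Let $S\subset X$. Let $\sigma$ be a linear combination of measures $\delta_x-\delta_y$, where $x,y$ are joined by an $\varepsilon$-chain in $S$. Then $\sigma$ has a flow of length at most $K\|\sigma\|$ that uses only pairs in $S$ at distance at most $K\varepsilon$.*

*In particular, the points of any $\varepsilon$-chain from $x$ to $y$ contain a $K\varepsilon$-chain from $x$ to $y$ of length at most $K\,d(x,y)$.*

*Proof.* We may assume $\sigma\neq0$. It has a flow on pairs of $S$ at distance at most $\varepsilon$. After rescaling, this flow is a probability measure on $S\times S$. Its marginals satisfy $\mu-\nu=\sigma$ and $W_\infty(\mu,\nu)\le\varepsilon$. A plan satisfying (2) is the required flow. For the last statement, decompose the flow into paths and cycles and take the shortest path. ∎

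**Lemma A.3 (One component).** *Let $B\subset X$ and $s>0$. Join points of $B$ at distance at most $s$ by an edge of that length. Suppose the resulting path metric satisfies $D\le Ld$, with $L\ge1$. Then there is a map $p$ from $B$ to a tree with*
$$D(x,y)-12L^2K^2s\le d_{\mathbb T}(px,py)\le D(x,y).$$

*Proof.* Fix $o\in B$. Put $h=D(o,\cdot)$ and $(x|y)=\frac12(h(x)+h(y)-D(x,y))$. Let $m(x,y)$ be the maximum of $\min_i(x_i|x_{i+1})$ over finite sequences in $B$ from $x$ to $y$. Then
$$(x|y)\le m(x,y)\le\min\{h(x),h(y)\},\qquad m(x,z)\ge\min\{m(x,y),m(y,z)\}.$$
Glue the intervals $[0,h(x)]$ pairwise along $[0,m(x,y)]$. This gives a tree and an endpoint map $p$ with $d_{\mathbb T}(px,py)=h(x)+h(y)-2m(x,y)$. It remains to show that $e:=\frac12(m(x,y)-(x|y))$ is at most $3L^2K^2s$. Suppose not.

Every vertex on a shortest path from $a$ to $b$ has $h\ge(a|b)$. Hence some graph path $Q$ from $x$ to $y$ has $h\ge m(x,y)$ throughout. Let $P_x,P_y$ be shortest paths from $o$ to $x,y$. Choose $u\in P_x$ with $h(u)$ within $s$ of $(x|y)+e$.

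Every vertex of $Q$ is at $D$-distance at least $e-s$ from $u$. The same holds for $w\in P_y$, as one sees by adding the two inequalities
$$D(u,w)\ge h(u)+h(w)-2(x|y),\qquad D(u,w)\ge h(u)-h(w).$$

Put $\alpha=LKs$. Since $h(u)\ge e-s>\alpha$, there is $v\in P_x$ with $\alpha<h(u)-h(v)\le\alpha+s$. Consider the $s$-chain that follows $P_x$ from $u$ to $x$, then $Q$ to $y$, then $P_y$ to $o$, and then $P_x$ to $v$. By Lemma A.2, its points contain a $Ks$-chain from $u$ to $v$ of length at most $2K\alpha$.

The new chain stays within $D$-distance $2LK\alpha<e-s$ of $u$, so it avoids $Q\cup P_y$. It must therefore jump in one step over the part of $P_x$ between $v$ and $u$. That step has $D$-length greater than $\alpha$, whereas every step has $D$-length at most $LKs=\alpha$. This is a contradiction. ∎

The third lemma uses the following theorem. In a connected multigraph with nonnegative edge lengths, let $U$ be a set of vertices of even size. A *$U$-join* is an edge set whose odd-degree vertices are exactly $U$. Call a vertex set $S$ *odd* if $|S\cap U|$ is odd.

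**Edmonds–Johnson theorem** ([19], [20, Ch. 29]). *The minimum length of a $U$-join equals the maximum of $\sum_Sy_S$ over weights $y_S\ge0$ on odd sets such that, for every edge, the total weight of the sets separating its ends is at most its length.*

**Lemma A.4 (Joining by cuts).** *Let $e_i=\delta_{a_i}-\delta_{b_i}$, $i\in J$, and let $\rho>0$. Suppose that $\|\sum c_ie_i\|\ge\rho\sum|c_i|$ for all real $c_i$. Then some $1$-Lipschitz map $f$ from $X$ to a tree satisfies $\|f_\#\sum c_ie_i\|=\rho\sum|c_i|$ for all real $c_i$.*

*Proof.* If $J$ is empty, take $f$ constant. Otherwise, start with the complete graph on $X$ with lengths $d$, and add an extra edge $a_ib_i$ of length $\rho$ for each $i$. Identify $J$ with the set of extra edges, and let $U$ be its set of odd-degree vertices.

Orient any cycle $C$. Its ordinary edges form a flow for a signed sum of the $e_i$ with $i\in C\cap J$. So their length is at least $\rho|C\cap J|$. The symmetric difference of two $U$-joins is an edge-disjoint union of cycles. Hence $J$ is a minimum $U$-join, and there are feasible weights with $\sum y_S=\rho|J|$.

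Among these weights, minimize $\sum y_S|S||X\setminus S|$. Suppose two sets $S,S'$ of positive weight cross, meaning that they divide $X$ into four nonempty parts. After complementing $S'$ if necessary, $S\cap S'$ and $S\cup S'$ are odd. Moving equal weight from $S,S'$ to these two sets preserves feasibility and strictly lowers the minimized sum. So no two sets of positive weight cross.

A noncrossing family of cuts is the family of edge cuts of a tree, under some map $f$ from $X$ to its nodes. Give each edge the weight of its cut as length. Feasibility makes $f$ $1$-Lipschitz.

Each odd set separates the ends of $n_S\ge1$ edges of $J$, and
$$\rho|J|=\sum y_S\le\sum y_Sn_S\le\rho|J|.$$
So each set of positive weight separates exactly one edge of $J$, and each edge of $J$ is separated by total weight $\rho$. For $\sigma=\sum c_ie_i$, it follows that $\|f_\#\sigma\|=\sum_Sy_S|\sigma(S)|=\rho\sum|c_i|$. ∎

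We now construct the chart. Fix $\varepsilon>0$ and put
$$\rho=12K^6\varepsilon,\qquad R=9K\rho.$$

**Step 1: a forest.** By Lemma A.2, each $K\varepsilon$-component satisfies the hypothesis of Lemma A.3 with $s=K^2\varepsilon$ and $L=K$. We obtain a map $p$ from $X$ to a rooted forest $F$ such that
$$d(x,y)\le d_F(px,py)+\rho,\qquad d_F(px,py)\le d(x,y)\ \text{ if }d(x,y)\le K\varepsilon.\tag{14}$$
Distances between different trees of $F$ are infinite. Pushing forward the flow of Lemma A.2 gives
$$\|p_\#\sigma\|\le K\|\sigma\|\quad\text{if }\sigma\text{ has mass zero on every }\varepsilon\text{-component}.\tag{15}$$
For an $\varepsilon$-component $A$, let $\bar A$ be the subtree spanned by $p(A)$. By (14), every point of $\bar A$ is within $\varepsilon$ of $p(A)$.

**Step 2: a skeleton.** Use marks of spacing $R$ in $F$. Call a nonroot mark $z$ *live* if there are an $\varepsilon$-component $A_z$ and a point $\hat z$, at distance $R/2$ below $z$, with $[\hat z,z^-]\subset\bar A_z$. Fix such a choice, and fix $a_z\in A_z$ with $d_F(pa_z,\hat z)\le\varepsilon$.

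Let $J$ be the set of marks $z$ for which both $z$ and $z^-$ are live. For $z\in J$, put $e_z=\delta_{a_z}-\delta_{a_{z^-}}$. By (14), $\|e_z\|\le2R+2\varepsilon+\rho\le3R$.

**Step 3: the skeleton satisfies Lemma A.4.** Let $\sigma=\sum_{z\in J}c_ze_z$ and $\Sigma=\sum|c_z|$. In $F$, consider
$$\hat\sigma=\sum_{z\in J}c_z\big(\delta_{\hat z}-\delta_{\widehat{z^-}}\big).$$
It satisfies $\hat\sigma(\Lambda(z))=c_z$ for $z\in J$. Two distinct points of the form $\hat z$ are at a distance $\ell\ge R$. By (11), they are separated by at most $3\ell/R$ marks. Applying this to an optimal plan from $\hat\sigma_+$ to $\hat\sigma_-$ gives $\|\hat\sigma\|\ge R\Sigma/3$.

For $z\in J$, choose $b_z\in A_z$ and $b'_z\in A_{z^-}$ with images within $\varepsilon$ of $z^-$. Put
$$\sigma'=\sum_{z\in J}c_z\big(\delta_{a_z}-\delta_{b_z}+\delta_{b'_z}-\delta_{a_{z^-}}\big).$$
This measure has mass zero on every $\varepsilon$-component. Also $\|\sigma'-\sigma\|\le(2\varepsilon+\rho)\Sigma$ by (14), and $\|p_\#\sigma'-\hat\sigma\|\le4\varepsilon\Sigma$. So (15) yields
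$$(3K\rho-4\varepsilon)\Sigma\le K\|\sigma\|+K(2\varepsilon+\rho)\Sigma.$$
Since $\rho\ge12\varepsilon$, this gives $\|\sigma\|\ge\rho\Sigma$. Let $f$ be the map provided by Lemma A.4.

**Step 4: the skeleton follows every chain.** Let $V$ be the linear span of the $e_z$. For an $\varepsilon$-component $A$, let $q$ be the top point of $\bar A$, and choose $o_A\in A$ with image within $\varepsilon$ of $q$. We claim that for $x\in A$, the measure $\delta_x-\delta_{o_A}$ is within $6R$ of $V$.

List the marks on $[px,q]$ from bottom to top as $z_1,\dots,z_r$. If $r\le2$, then $d(x,o_A)\le3R+\varepsilon+\rho\le6R$. If $r\ge3$, then $z_2,\dots,z_{r-1}$ are live, and
$$\delta_{a_{z_2}}-\delta_{a_{z_{r-1}}}=\sum_{i=2}^{r-2}e_{z_i}\in V.$$
By (14), both $d(x,a_{z_2})$ and $d(o_A,a_{z_{r-1}})$ are at most $\frac52R+2\varepsilon+\rho\le3R$. This proves the claim.

**Step 5: the chart inequality.** Let $x\sim_\varepsilon x'$ and $y\sim_\varepsilon y'$, and put $\xi=\delta_x-\delta_{x'}-\delta_y+\delta_{y'}$. By Step 4, some $\sigma=\sum c_ze_z$ has $\|\xi-\sigma\|\le24R$. Since $f$ is $1$-Lipschitz,
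$$\rho\sum|c_z|=\|f_\#\sigma\|\le\|f_\#\xi\|+24R.$$
Consequently,
$$\|\xi\|\le24R+3R\sum|c_z|\le27K\|f_\#\xi\|+672KR.$$

Testing $\xi$ against the $1$-Lipschitz function $\operatorname{dist}(\cdot,\{x',y\})$ shows that $\|\xi\|\ge\min\{d(x,y),d(x,x')\}$. Moreover, $\|f_\#\xi\|\le d_{\mathbb T}(fx,fy)+d_{\mathbb T}(fx',fy')$. Since $672KR=72576K^8\varepsilon$, inequality (5) holds with $\tau=10^5K^8$. ∎

### A.7 Proofs for Propositions 6.1–6.3

**Proposition 6.1.** A finite subset of an $\mathbb R$-tree spans a finite tree, so Theorem 4.1 applies.

Any other geodesic space contains a simple closed curve. Suppose $K=\kappa_0(X)<\infty$. Choose distinct points $x,y$ on the curve so close that one arc $\Gamma$ between them contains a point $w$ with $d(x,w)>K\,d(x,y)$. The set $\{v\in\Gamma:d(x,v)\le K\,d(x,y)\}$ splits at $w$ into two compact parts. They contain $x$ and $y$ respectively and are at some distance $\delta>0$.

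Take an $\varepsilon$-chain from $x$ to $y$ in $\Gamma$ with $K\varepsilon<\delta$. Lemma A.2 gives a chain that stays in these two parts and has steps shorter than $\delta$. This is impossible. ∎

**The bounds in Proposition 6.2.** An $8$-universal plan for a tree metric of distortion $D$ is $8D$-universal for $d$. This gives the upper bound.

For the lower bound, apply Lemma A.3 with $B=X$ and $s=L=1$. Attach each vertex to its image by a pendant edge of length $6K^2$. For distinct vertices, the new tree distance lies between $d$ and $d+12K^2\le13K^2d$. ∎

**The bound in Proposition 6.3.** Let $\mu\ne\nu$, and let $\gamma_0$ and $\pi$ attain $W_1$ and $W_\infty$. View $\pi-\gamma_0$ as a circulation on the complete bipartite graph on two copies of $X$. Decompose it into weighted simple cycles whose signs agree with those of $\pi-\gamma_0$. Each cycle adds mass to at most $n$ pairs, all of length at most $W_\infty$.

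Add to $\gamma_0$ those cycles that contain a pair longer than $\sqrt n\,W_\infty$. The result is a plan with no such pair. These cycles have total weight at most $W_1/(\sqrt n\,W_\infty)$, so the linear cost grows by at most $\sqrt n\,W_1$. Hence $\kappa_0\le1+\sqrt n$, and Theorem 3.3 applies. ∎

**Sharpness.** The $n$-cycle has $c_T=\Omega(n)$ [23]. The bounds just proved then give $\kappa=\Theta(\sqrt n)=\Theta(\sqrt{c_T})$.

Next, consider the grid $\{0,\dots,m\}\times\{0,\dots,m^2\}$. Attaching $(i,j)$ to the $j$-th node of a path by an edge of length $m/2$ shows that $c_T\le m+1$. Take the chain from $(0,0)$ to $(m,0)$ along the other three sides of the grid. Among its points, every chain with the same endpoints and steps shorter than $m$ has length at least $2m^2$. Lemma A.2 therefore gives $\kappa\ge m$. ∎

### A.8 Proof for Proposition 6.4

Put $N=24k^2$. Let $G_0$ be a unit edge, with its ends as left and right terminals. To form $G_i$, join in series $N$ copies of $G_{i-1}$ scaled by $1/N$, followed by a *plain path* of $N$ edges of length $1/N$. Call the $2N+1$ endpoints of these pieces the *spine*. The two ends of the spine are the terminals of $G_i$, and we join them by an edge of length $1$. Let $X_k$ be the vertex metric of $G_k$.

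Replacing each subcopy in $G_i$ by its terminal edge leaves a cycle of length $3$. By induction, the terminals are at distance $1$, every copy is isometrically embedded, and the plain path is a shortest path. In a copy of scale $s$, every vertex is within $2s$ of a terminal. Unless the copy is a single edge, it is $(s/N)$-connected.

**Charts.** If $\varepsilon<N^{-k}$, all components are single points and a constant map is a chart. Otherwise, let $j\ge0$ be least with $N^{-j-1}\le\varepsilon$. There are $N^j$ copies of scale $N^{-j}$. Define $f:X_k\to[0,1]$ as follows.

- Assign to these copies consecutive intervals of length $N^{-j}$, from left to right. Spread the spine of each copy evenly over its interval.
- On a subcopy of one of them, with left terminal $v$, put $f=f(v)+\frac12\min\{d(v,\cdot),N^{-j-1}\}$.
- Keep $f$ constant along plain paths outside these copies.

For $i\le j$, a terminal edge of length $N^{-i}$ spans $N^{j-i}$ of the intervals. So $f$ is $1$-Lipschitz along that edge, and it is clearly $1$-Lipschitz along all other edges.

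Every edge outside the chosen copies is longer than $\varepsilon$. Hence an $\varepsilon$-component is a point or a run of consecutive copies, and different components map into intervals with disjoint interiors. Within a run, each vertex is within $2\varepsilon$ of a spine vertex, and $f$ has slope $\frac12$ along the spines. Therefore
$$d(x,y)\le2|fx-fy|+12\varepsilon\qquad\text{if }x\sim_\varepsilon y.$$
This gives (5) with $\tau=12$ when $x\sim_\varepsilon y$. Otherwise, the segments $[fx,fx']$ and $[fy,fy']$ overlap in zero length, so $|fx-fx'|\le|fx-fy|+|fx'-fy'|$. The displayed bound, applied to $x,x'$, again gives (5).

**Distortion.** Let $g$ map $X_k$ to a tree with $d\le d_{\mathbb T}\le Dd$. We may assume $D\le k$. We show by induction on $i\ge1$ that the terminals of a copy of $G_i$ of scale $s$ have images at distance at least $is/2$. The case $i=1$ is immediate.

Let $i\ge2$ and normalize $s=1$. Let $I_1,\dots,I_N$ be the tree geodesics joining the images of the terminals of the subcopies. Let $I_{N+1}$ join the images of the ends of the plain path. By induction, $\sum_{l\le N}|I_l|\ge(i-1)/2$. Also $|I_{N+1}|\ge1$.

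For $l\le N$, every point of $I_l$ is within $D/(2N^2)$ of the image of the $l$-th subcopy. Suppose $q\in I_l\cap I_{l'}$ with $l'\le N$ and $l'\ne l$. The two corresponding vertices are within $D/N^2$ of each other, so the first is within $D/N^2$ of a terminal of its subcopy. Hence $q$ is within $2D^2/N^2$ of an end of $I_l$. The same argument, with mesh $1/N$, shows that $I_{N+1}$ meets the other geodesics only within $2D^2/N$ of its ends.

The points covered by exactly one of these geodesics thus have total length at least
$$\frac{i-1}2+1-N\cdot\frac{4D^2}{N^2}-2\cdot\frac{4D^2}N\ge\frac i2.$$
The geodesics concatenate to a walk between the images of the two terminals. In a tree, a segment traversed exactly once by a walk lies on the geodesic between its endpoints. This completes the induction, and $i=k$ gives $D\ge k/2$.

Finally, Theorem 5.2 gives $\kappa(X_k)\le10^4\cdot12^2$ for all $k$. ∎
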